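# NOISY UNLABELED SENSING: OPTIMAL RECONSTRUCTION TIME IN FIXED DIMENSION UNDER SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal in $\mathbb R^K$ can be reconstructed from $N$ noiseless linear samples of unknown order in about $N^{K+1}$ steps. In this paper, we ask what reconstruction costs when the samples are noisy, $K\ge2$ is fixed and the sampling matrix is arbitrary. We show that a point consistent with bounded noise, and also the least-squares estimate, can be computed in time $N^{2K-2+\delta}$ for every $\delta>0$, up to a polynomial in the bit length. Under the strong exponential time hypothesis (SETH), the exponent $2K-2$ is optimal for both tasks. Without any hypothesis, the largest possible number of connected components of the consistent set is $\Theta(N^{2K-2})$. If the noise bound may be exceeded by a fixed factor greater than one, $O(N^K\log N)$ operations suffice. For $K\ge4$, we show under SETH that no such factor allows an exponent below $K-2$.

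***Index Terms*—** Unlabeled sensing, Shuffled linear regression, Consistent reconstruction, Fine-grained complexity

## 1. INTRODUCTION

Imagine a group of sensors that each take one linear reading of a field and send it to a receiver without an identifier. The receiver knows what every sensor measures, but not which reading came from which sensor. It observes

$$y=P\Phi x+e,\tag{1}$$

where $x\in\mathbb R^K$ describes the field, $\Phi\in\mathbb R^{N\times K}$ is known, $P$ is an unknown permutation and $e$ is noise. Recovering $x$ is called *unlabeled sensing* [1] or *shuffled linear regression*. Often $K$ is small and $N$ is large, so the cost of reconstruction is governed by the exponent of $N$.

Elhami, Scholefield, Béjar Haro and Vetterli [2] gave the geometrical reconstruction (GR) algorithm, which guesses $K$ labels and solves the noiseless problem in $O(KN^{K+1})$ operations. They treated bounded noise in the plane and left higher dimensions open. The least-squares version is NP-hard [3], even strongly [4], but these reductions let $K$ grow with $N$. For fixed $K$, Hsu, Shi and Sun [4] approximate it within $1+\delta$ in time $(N/\delta)^{O(K)}$. Practical methods include a robust variant of GR and branch-and-bound [6, 7]. The power-sum method of [5] takes time linear in $N$ for generic matrices, but has no guaranteed ratio between its residual and the noise. We know of no earlier superlinear lower bound in fixed dimension.

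In this paper, we determine the worst-case exponent of exact noisy reconstruction in every fixed dimension $K\ge2$, assuming SETH. It is $2K-2$, both for bounded noise and for least squares (Theorems 1 and 4). Hence, for $K\ge4$, no exact extension of GR to noise can keep its running time. We then show that a small slack in the noise bound brings the exponent down to $K$ (Theorem 2). Finally, for $K\ge4$ and under SETH, every algorithm whose residual is always within a constant factor of the noise needs exponent at least $K-2$ (Theorem 5). The algorithms use standard geometric tools, and our main contribution is the lower bounds.

## 2. PROBLEM STATEMENT

Let $\varphi_1,\dots,\varphi_N$ be the rows of $\Phi$. For $q\in\{1,2,\infty\}$, define the *misfit*

$$D_q(x)=\min_P\|y-P\Phi x\|_q .$$

The minimum is attained by matching $\Phi x$ and $y$ in sorted order. We consider two tasks.

- *Consistent reconstruction:* given $\varepsilon$, find a point of the *consistent set* $\{x:D_\infty(x)\le\varepsilon\}$, or report that it is empty. This set is the union of the consistent regions of [2].
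- *Least-squares reconstruction:* find the minimum of $D_2^2$ and a minimizer. This is maximum likelihood for white Gaussian noise.

The inputs are integers of at most $b$ bits, and $x$ is real. Constants may depend on $K$. In the reductions we use rational data and clear a common denominator at the end.

SETH [8] states that for every $\zeta>0$ there is a width $w$ such that satisfiability of $w$-CNF formulas in $v$ variables cannot be decided in time $O(2^{(1-\zeta)v})$. Our reductions are deterministic, so the randomized form of SETH gives the same bounds for randomized algorithms.

## 3. RECONSTRUCTION FROM NOISY SAMPLES

The idea is easiest to see in 2D. As $x$ turns around the origin, the order of the entries of $\Phi x$ changes only when $x$ is perpendicular to some $\varphi_i-\varphi_j$. These directions cut the plane into $O(N^2)$ sectors. Inside a sector the best labeling is known, and only a labeled problem remains.

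In $K$ dimensions there are $O(N^{2K-2})$ such cones, as counted by Cover [9]. Enumerating them is a standard device in convex combinatorial optimization [10]. Solving each labeled problem from scratch would cost another factor $N$. Algorithm 1 avoids this by sharing work between nearby cones. It uses three known results.

1. Given $n$ hyperplanes in $\mathbb R^d$ and a constant $r$, one can divide $\mathbb R^d$ in $O(n)$ operations into at most $Cr^d$ possibly unbounded simplices, each with interior crossed by at most $n/r$ of the hyperplanes. Here $C$ depends only on $d$ [11].
2. Any $n$ linear inequalities in $\mathbb R^K$ can be preprocessed in $O(n^{\lfloor K/2\rfloor+\delta})$ operations so that, for a query point, a violated inequality is found or excluded in $(\log n)^{O(1)}$ operations. This is half-space range searching [12] in dual form.
3. With such a separation oracle and $b$-bit inequalities, one can find a feasible point, or conclude that none exists, with $b^{O(1)}$ time and queries [13].

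We sort $y$ increasingly and break ties between identical rows by their indices. We work in the two slices $x_K=\pm1$. A pair of rows is initially *undecided* if its order varies over the slice.

> **Algorithm 1** Exact reconstruction in $K$ dimensions with noise
>
> In each slice, start with the whole slice as the region and with $g=0$. At each node:
>
> 1. For every unranked row that belongs to no undecided pair, compute its rank $j$. Store $|\langle\varphi_i,x\rangle-y_j|\le\varepsilon$ and add $y_j\varphi_i$ to $g$. Preprocess the inequalities stored at this node.
> 2. If all pairs are decided, look for a point satisfying the inequalities stored along the path from the root. Also record $\hat x=(\Phi^T\Phi)^{\dagger}g$ and its squared residual $\|y\|_2^2-\langle g,\hat x\rangle$.
> 3. Otherwise, apply result 1 to the hyperplanes of the undecided pairs. For each open simplex meeting the region, create a child whose region is the intersection. Decide the pairs that do not cross this simplex, and recurse.
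>
> Return any consistent point found, and the record with the least residual.

### 3.1. Complexity Analysis

**Theorem 1.** *Fix $K\ge2$ and $\delta>0$. Consistent and least-squares reconstruction can be solved in time $N^{2K-2+\delta}b^{O(1)}$.*

*Proof.* Each leaf has a nonempty region, so its ranks form a permutation. The cones over the leaf regions are dense in $\mathbb R^K$. Every $x$ thus lies in the closure of one of them, and the permutation of that leaf sorts $\Phi x$. Step 2 solves both labeled problems for this permutation, which proves correctness.

Put $d=K-1$. At depth $j$ there are $O((Cr^d)^j)$ nodes, each with at most $N^2/r^j$ undecided pairs. The depth is at most $h=1+2\log_rN$. For each unranked row we pass down the number of rows already known to lie below it. The bookkeeping at a node, and the number of rows it ranks, are therefore $O(N^2/r^{j-1})$.

Since $\lfloor K/2\rfloor\le d$, result 2 with a parameter $\delta'$ bounds the preprocessing at depth $j$ by $O(C^jN^{2d+2\delta'})$ operations. Testing whether a region is empty costs $(b\log N)^{O(1)}$. So does a leaf, because a separation query consults only the structures on its path. The total is $C^hN^{2d+2\delta'}(b\log N)^{O(1)}$. Take $\delta'$ small and $r$ large. □

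### 3.2. Reconstruction with Slack

If the noise bound may be exceeded slightly, we can return to guessing labels as in [2]. We guess them on rows of maximum volume, in the spirit of the row selection in [4]. The largest sample magnitude then saves one of the $K$ guesses.

**Theorem 2.** *Fix $K$ and $\delta>0$. If the consistent set is nonempty, a point with $D_\infty\le(1+\delta)\varepsilon$ can be found in $O(N^K\log N)$ arithmetic operations.*

*Proof.* After discarding dependent columns, assume that $\Phi$ has rank $K$. Find $K$ rows of largest absolute determinant, and change coordinates so that they are the standard basis. By Cramer's rule, all entries of $\Phi$ now lie in $[-1,1]$. Put $Y=\|y\|_\infty$.

Consider the $O(N^{K-1})$ lines obtained by setting all coordinates but one equal to sample values. On each, compute in $O(N)$ operations the endpoints of the segment $\|\Phi x\|_\infty\le Y+K\varepsilon$, if it is nonempty.

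Let $x^*$ be consistent. There is a row or negated row $\varphi$ with $\|\varphi\|_1\ge1$ and

$$\langle\varphi,x^*\rangle=\|\Phi x^*\|_\infty\ge Y-\varepsilon.$$

This follows from $\|\Phi x^*\|_\infty\ge\|x^*\|_\infty$; if $x^*=0$, take a basis row. Choose a coordinate $j$ in which $\varphi$ has magnitude at least $1/K$. Replace the other coordinates of $x^*$ by their matched samples. The resulting point $x'$ lies on one of our segments, and $\langle\varphi,x'\rangle\ge Y-K\varepsilon$.

In one direction along the segment, $\langle\varphi,\cdot\rangle$ grows at rate at least $1/K$. An endpoint is therefore within $2K^2\varepsilon$ of $x^*$ in the maximum norm. Around each endpoint, search a grid of this radius and step $\delta\varepsilon/K$. It has constant size, and some grid point satisfies $\|\Phi(x-x^*)\|_\infty\le\delta\varepsilon$. Each candidate is checked by sorting. □

## 4. HARDNESS OF EXACT RECONSTRUCTION

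We now show that about $n$ rows can impose a periodic condition on a linear form over $n^2$ periods. One coordinate of the signal can then carry $2\log_2n$ Boolean variables. Another coordinate is reserved for constant terms, which explains the exponent $2(K-1)$.

### 4.1. Tests and Blocks

A *test* $(\ell,Q)$ consists of an affine form on $\mathbb R^k$ with integer coefficients and an integer modulus. A point $t\in\mathbb Z^k$ *passes* if $Q\nmid\ell(t)$. The next lemma combines the residue encoding of Stockmeyer and Meyer [14] with the usual splitting of variables into $k$ groups [15].

**Lemma 1.** *Fix $k$ and $w$. From a $w$-CNF formula in $v$ variables, one can compute in polynomial time integers $L=v^{O(1)}$ and $T=2^{(1+o(1))v/k}$ and at most $L$ tests, such that:*

*(a) if the formula is satisfiable, some $t\in\{0,\dots,T\}^k$ passes all tests;*

*(b) otherwise, no $t\in\mathbb Z^k$ passes all tests.*

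*The moduli lie in $[3,L]$ and have a common multiple at most $T^k$. The absolute values of the coefficients of each form, including its constant term, sum to at most $L$.*

*Proof.* Assume that $v$ is large and that the clauses are distinct and nonempty. Put $h=\lceil2\log_2v\rceil$. Give each coordinate $\lceil v/(kh)\rceil$ primes from $(2^h,2^{h+1})$, all distinct, and write $j(p)$ for the coordinate of $p$. Assign at most $h$ Boolean variables to each prime, and read their values from the $h$ lowest binary digits of $t_{j(p)}\bmod p$. By the Chinese remainder theorem, every assignment occurs with $0\le t_j\le T:=2^{(h+1)\lceil v/(kh)\rceil}$.

A clause involves at most $w$ primes. Let $Q$ be their product. For each tuple of residues $(\rho_p)$ that falsifies the clause, include the test with modulus $Q$ and form

$$\ell(t)=\sum_{p\mid Q}\frac Qp\,(t_{j(p)}-\rho_p).$$

It fails exactly when $t$ has these residues. There are $v^{O(1)}$ clauses and $Q=v^{O(1)}$, which gives the size bounds. □

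A *block* is a list of affine functions of $t\in\mathbb R^k$ with equally many samples. For a family of blocks, let $d_q(t)$ be the least $\ell_q$ error among matchings that stay inside the blocks. We can merge the blocks into one instance of (1) at the cost of one dimension.

**Lemma 2.** *Consider blocks of total size $n_0$, positive integers $T,E$, and $0<\eta\le1$. One can construct an instance with $K=k+1$ and $N=O(n_0)$ such that, for all $q\in\{1,2,\infty\}$:*

*(a) $D_q(1,t)\le d_q(t)+\eta$ whenever $\|t\|_\infty\le T$;*

*(b) $d_q(t)\le D_q(x_0,t)+\eta$ whenever $D_q(x_0,t)\le E$.*

*The number $N$ depends only on $n_0$ and $k$. If $T$, $E$, $1/\eta$, the block data and their common denominator are bounded by $n_0^{O(1)}$, so are the new data and their common denominator.*

*Proof.* For $j=1,\dots,k$, add a *guard* block with $n_0+j$ copies of $\sigma t_j$ and as many zero samples. Let $n_1$ be the new total size, and put $\sigma=1/\lceil n_1T/\eta\rceil$.

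Let the integer $Z$ bound in absolute value all samples, and all functions on $\|t\|_\infty\le(E+1)/\sigma$. Add $c(2Z+2E+3)$ to the functions and samples of the $c$-th block. Let $Z'$ bound the resulting samples and constant terms. Multiply every constant term by $x_0$. Finally, add $n_1+1$ *anchor* rows $Hx_0$ and as many samples $H$, where the integer $H$ exceeds both $Z'+2E$ and $n_1Z'E/\eta$.

Part (a) holds because the guards contribute total absolute error at most $\eta$.

For (b), take an optimal matching. Some anchor is matched to a sample $H$, so $|x_0-1|\le E/H$. All anchors then exceed $Z'+E$ and must be matched to the samples $H$. Remove them and set $x_0=1$. This changes the remaining errors by at most $\eta$ in total, so each is at most $E+1$.

The functions of the largest guard are equal. Their matched samples are thus within $2E+2$ of each other and belong to one block. By size, this block is the guard itself. Repeating the argument for the other guards gives $\|t\|_\infty\le(E+1)/\sigma$. Every function is now more than $E+1$ away from all samples outside its own block, so the matching respects the blocks. □

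### 4.2. Bounded Noise

The block for bounded noise has two arithmetic progressions, which move in opposite directions at slightly different speeds. The number of values above a fixed threshold stays constant, apart from short periodic dips. As on a vernier scale, each of $n$ thresholds sees its dips at different positions.

**Lemma 3.** *Let $\ell$ be an affine form, let $n\ge12$ and $Q\ge2$ be integers, and let $\varepsilon\ge6Qn$. There is a block of size $16n+2$ such that:*

*(a) if $|\ell|\le Qn^2$ and $\operatorname{dist}(\ell,Q\mathbb Z)\ge1$, then $d_\infty\le\varepsilon$;*

*(b) if $0<\theta<1$ and $d_\infty\le\varepsilon+\frac{1-\theta}{n+1}$, then $\operatorname{dist}(\ell,Q\mathbb Z)\ge\theta$.*

*Proof.* For $0<\theta\le1$ and integers $-4n\le i\le4n$, put

$$U_i^\theta=\frac{\ell-\theta-Qni}{n+1},\qquad V_i^\theta=\frac{Qni-\theta-\ell}{n-1}.$$

For $0\le j<n$, let $C_j^\theta$ count the values among these that are at least $Qj$. With $s=\ell-Qj$,

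$$U_i^\theta\ge Qj\iff i\le\frac{s-\theta}{Qn}-j,\qquad V_i^\theta\ge Qj\iff i\ge\frac{s+\theta}{Qn}+j .$$

If $|\ell|\le\frac52Qn^2$, both cutoffs lie in $[-4n,4n]$. Hence

$$\begin{aligned}C_j^\theta&=8n+2-2j+\Big\lfloor\frac{s-\theta}{Qn}\Big\rfloor-\Big\lceil\frac{s+\theta}{Qn}\Big\rceil\\&=8n+1-2j-\mathbf 1\{\operatorname{dist}(\ell-Qj,Qn\mathbb Z)<\theta\}.\end{aligned}\tag{2}$$

The functions of the block are $U_i^1$ and $V_i^1$. For $1\le r\le8n+1$, let $\tau_r=Qj$, where $j<n$ is the largest integer with $r\le8n+1-2j$. For $8n+1<r\le16n+2$, let $\tau_r=-6Qn$. The samples are $\tau_r+\varepsilon$. Thus $d_\infty\le\varepsilon$ exactly when the $r$-th largest value lies in $[\tau_r,\tau_r+2\varepsilon]$ for every $r$.

In (a), all values have magnitude at most $(5Qn^2+1)/(n-1)\le6Qn$. This gives all the upper bounds, and the lower bounds for $r>8n+1$. The other lower bounds follow from (2) with $\theta=1$.

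In (b), replacing the superscript $1$ by $\theta$ raises every value by at least $(1-\theta)/(n+1)$. The $r$-th largest raised value is therefore at least $\tau_r$. In particular, $U_{4n}^\theta,V_{-4n}^\theta\ge-6Qn$, which gives

$$|\ell|\le2Qn^2+6Qn\le\tfrac52Qn^2.$$

So (2) applies, and $C_j^\theta\ge8n+1-2j$ forces every indicator in it to vanish. The sets $Qj+Qn\mathbb Z$ cover $Q\mathbb Z$, which proves (b). □

The first consequence needs no complexity assumption. We use the identity

$$\operatorname{dist}(2t-1,2\mathbb Z)=1-2\operatorname{dist}(t,\mathbb Z).\tag{3}$$

**Theorem 3.** *For fixed $K\ge2$, the maximum number of connected components of the consistent set, over all $\Phi$, $y$ and $\varepsilon$, is $\Theta(N^{2K-2})$.*

*Proof.* The consistent set meets each of the $O(N^{2K-2})$ closed cones of Section 3 in a convex set. This gives the upper bound.

For the lower bound, put $k=K-1$ and $\varepsilon=12n$. Take the blocks of Lemma 3 for $(\ell,Q)=(2t_j-1,2)$, $j\le k$. Merge them with $T=n^2$, $E=\varepsilon+1$ and $\eta=1/(4n+4)$, and use the noise bound $\varepsilon+\eta$.

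Every $(1,t)$ with $t\in\{0,\dots,n^2\}^k$ is consistent. Conversely, Lemma 3 with $\theta=1/2$ and (3) show that every consistent $(x_0,t)$ has all $t_j$ within $1/4$ of integers. There are thus at least $n^{2k}$ components, with $N=O(n)$. Extra anchors give the intermediate values of $N$. □

### 4.3. Least Squares

For least squares, we slide a coarse progression through a fine one. With suitably spaced samples, the misfit becomes periodic.

**Lemma 4.** *Let $\lambda$ be an affine form and $n$ an odd positive integer. There is a block of size $2n$ with*

$$d_2^2=C_n+n\min\{(\lambda-\mu)^2:\ \mu\in\mathbb Z+\tfrac12,\ |\mu|\le n^2/2\},$$

*where $C_n$ depends only on $n$.*

*Proof.* Take the functions $\lambda+ni$ and the constants $j$, for integers $|i|,|j|\le(n-1)/2$. Take the samples $y_r=n(r-n-\frac12)$, $1\le r\le2n$. If $z_1\le\dots\le z_{2n}$ are the function values, then, up to terms independent of $\lambda$,

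$$\sum_r z_r^2=n\lambda^2,\qquad 2\sum_ry_rz_r=n\sum_{r<s}|z_r-z_s|=n\sum_{|\rho|\le(n^2-1)/2}|\lambda-\rho|.$$

The last step holds because $j-ni$ takes each integer value $\rho$ in this range once. The last sum has the same breakpoints and slopes as $\max_\mu(2\mu\lambda-\mu^2)$, so the two differ by a constant. Subtracting proves the claim. □

For example, when $n=3$, the squared misfit attains its minimum $68.75$ at all ten points $\lambda=\pm\frac12,\dots,\pm\frac92$. We can now prove that the exponent in Theorem 1 is optimal.

**Theorem 4.** *Assume SETH, and fix $K\ge2$ and $\delta>0$. Neither consistent nor least-squares reconstruction can be solved in time $O(N^{2K-2-\delta})$, even for integer inputs of magnitude $N^{O(1)}$.*

*Proof.* Apply Lemma 1 with $k=K-1$. Let $n\ge13$ be the least odd integer with $n^2\ge2LT$.

*Bounded noise.* Put $\varepsilon=6Ln$, $\theta=1-1/(2L)$ and $\eta=(1-\theta)/(4n+4)$. Take the blocks of Lemma 3 for all tests and for the pairs $(2t_j-1,2)$. Merge them with $E=\varepsilon+1$.

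If the formula is satisfiable, some point has $D_\infty\le\varepsilon+\eta$. Conversely, suppose that $D_\infty(x_0,t)\le\varepsilon+3\eta$. Then $d_\infty(t)\le\varepsilon+4\eta$, so Lemma 3(b) applies to every block. By (3), rounding $t$ to an integer vector moves each coordinate by at most $1/(4L)$. It moves each test form by at most $1/4<\theta$, so the rounded vector passes all tests. Consistency at level $\varepsilon+2\eta$ therefore decides the formula.

*Least squares.* Let $\beta(\lambda)=\operatorname{dist}(\lambda,\mathbb Z+\frac12)^2$, which is 1-periodic and 1-Lipschitz. A block from Lemma 4 has squared misfit at least $C_n+n\beta(\lambda)$, with equality when $|\lambda|\le n^2/2$. For a modulus $Q\ge3$, define

$$g_Q(\ell)=2\beta\Big(\frac\ell Q\Big)+\sum_{\substack{0\le\rho<Q\\ \rho\ne1,\,Q-1}}\beta\Big(\frac{\ell-\rho}Q\Big).$$

This is a sum of $Q$ terms, counting the first twice, and it is 1-Lipschitz in $\ell$.

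For integer $\ell$, the sum over all residues $\rho$ would be constant. Moreover, $2\beta(\ell/Q)-\beta((\ell-1)/Q)-\beta((\ell+1)/Q)$ equals $2/Q-2/Q^2$ if $Q\mid\ell$, and $-2/Q^2$ otherwise. Thus, for a constant $c_Q$,

$$g_Q(\ell)=c_Q+\tfrac2Q\,\mathbf 1\{Q\mid\ell\}\qquad(\ell\in\mathbb Z).$$

Use one block for each of these terms in each test, and $L^5$ blocks with $\lambda=t_j+\frac12$ for each $j$. For a computable constant $0\le\Theta\le n^{O(1)}$, we obtain $d_2^2(t)\ge\Theta+n\Gamma(t)$, with equality on $[0,T]^k$, where

$$\Gamma(t)=\sum_{(\ell,Q)}\big(g_Q(\ell(t))-c_Q\big)+L^5\sum_j\operatorname{dist}(t_j,\mathbb Z)^2 .$$

If the formula is satisfiable, $\Gamma$ vanishes at a point of $[0,T]^k$. Otherwise, let $\xi$ be the distance from $t$ to $\mathbb Z^k$ in the maximum norm. The first sum is $L^2$-Lipschitz in this norm, so

$$\Gamma(t)\ge2/L-L^2\xi+L^5\xi^2\ge1/L.$$

The two cases give misfit $\sqrt\Theta$ and misfit at least $\sqrt{\Theta+n/L}$. Their difference is at least $n^{-O(1)}$. Lemma 2 keeps them apart if $E$ exceeds the larger value and $\eta$ is at most a third of the difference.

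*Running time.* In both reductions, $N=n\,v^{O(1)}=2^{(1+o(1))v/(2k)}$. The data and their common denominator are $N^{O(1)}$, and the construction takes time $N^{1+o(1)}$. We may assume $\delta\le1$. An $O(N^{2k-\delta})$ algorithm would decide $w$-SAT in time $2^{(1-\delta/(2k)+o(1))v}$ for every $w$, contradicting SETH. □

## 5. HARDNESS OF APPROXIMATE RECONSTRUCTION

The instances above have very small margins. One might hope that a generous error allowance permits time close to linear in $N$. The next result rules this out, even if the noise is bounded in every sample and the residual need only be small on average.

**Theorem 5.** *Assume SETH. Fix $K\ge4$, $0<\gamma<1$ and $1\le\alpha<(1-\gamma)(K-2)$. For integer inputs of magnitude $N^{O(1)}$, no $O(N^\alpha)$ algorithm distinguishes*

$$\min_xD_\infty(x)\le\varepsilon\qquad\text{from}\qquad\min_x\tfrac1ND_1(x)>N^\gamma\varepsilon .$$

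Recall that $D_1/N\le D_2/\sqrt N\le D_\infty$. Taking $\gamma$ small shows that approximating any of the three minima within a constant factor requires exponent at least $K-2$.

In the proof, the rows form wide layers that slide as the signal changes. Some layers carry a ripple, and the ripples cancel when all tests are passed. Sliding also changes the overall histogram. We prevent this by adding layers with rotated shifts, so that many moments of the shifts depend only on one radius. A single extra coordinate holds this radius fixed.

*Proof.* Put $k=K-2$. Choose $\nu>0$ with $\gamma<\nu/(1+\nu)<1-\alpha/k$. Then choose an integer $m\ge1$ so large that

$$\gamma(1+\nu)(1+1/m)<\nu,\qquad\alpha(1+\nu)(1+1/m)<k.\tag{4}$$

Apply Lemma 1. We write $A\lesssim B$ if $A\le v^{O(1)}B$ for large $v$, and we put $\mathrm e(s)=\exp(2\pi is)$.

*Step 1: trigonometric equations.* List the functions

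$$\big(\mathrm e(t_j)+\mathrm e(\tfrac12)\big)^{m+1}\quad(j\le k),\qquad\Big(\sum_{h=0}^{Q-1}\mathrm e\big(h\ell(t)/Q\big)\Big)^{m+1}\quad\text{(one per test)}$$

as $G_1,G_2,\dots$. Expand them, with disjoint index sets $A_c$, as

$$G_c(t)=\sum_{a\in A_c}\mathrm e(\langle\lambda_a,t\rangle+\theta_a).$$

The number of terms and all norms $\|\lambda_a\|$ are $\lesssim1$.

If an integer vector $t$ passes all tests, each function $\xi\mapsto G_c(\xi t)$ vanishes to order at least $m+1$ at $\xi=1$. Hence

$$\sum_{a\in A_c}\langle\lambda_a,t\rangle^r\,\mathrm e(\langle\lambda_a,t\rangle+\theta_a)=0\qquad(0\le r\le m).\tag{5}$$

If the formula is unsatisfiable, then

$$\max_c|G_c(t)|\ge(2L)^{-m-1}\qquad\text{for all }t\in\mathbb R^k.\tag{6}$$

Indeed, if some $t_j$ is at least $1/(6L)$ from $\mathbb Z$, then $|\mathrm e(t_j)-1|\ge1/(2L)$. Otherwise, the nearest integer vector fails a test, and $\ell(t)$ is within $1/6$ of $Q\mathbb Z$. Every $\mathrm e(h\ell(t)/Q)$ then has real part at least $1/2$.

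*Step 2: shifts.* The unknown is $u=(t,z)\in\mathbb R^{k+1}$. Put $R=kT$, $\Lambda=\lceil T^\nu\rceil$ and $\Lambda_c=c\Lambda$. For $a\in A_c$, define $s_a(u)=\Lambda_c\langle\lambda_a,t\rangle$.

Seymour and Zaslavsky [16] proved that, on a path-connected space with a probability measure of full support, any finitely many continuous integrable functions are integrated exactly by the average over some finite set. Apply this to $SO(k+1)$ with Haar measure and the monomials of degree at most $m$ in the matrix entries. After a translation, we obtain a finite set $\mathcal G\ni I$ such that, for every linear form $s$ and every $r\le m$,

$$\sum_{g\in\mathcal G}s(gu)^r\quad\text{depends on }u\text{ only through }\|u\|_2.\tag{7}$$

This is a first-order condition over the reals, so $\mathcal G$ can be chosen with algebraic entries. It depends only on $k$ and $m$ and is a fixed part of the reduction.

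Choose $S$ with $\Lambda T\le S\lesssim\Lambda T$ that bounds all $|s_a(gu)|$ for $\|u\|_2=R$.

*Step 3: layers.* Let $f(s)=(1-s^2)^{m+1}$ on $[-1,1]$ and $f=0$ elsewhere. Put $\psi=f^2$. Then $f\in C^m$, $\psi\in C^{m+1}$ and $\int f$ is rational. Choose an integer $B$ with $S^{1+1/m}\le B\lesssim S^{1+1/m}$ for which $B\int f$ is an integer. For $a\in A_c$, define

$$F(s)=\int_{-\infty}^sf(\xi/B)\,d\xi,\qquad F_a(s)=F(s)+\frac{\Lambda_c}{4\pi}\,\psi\Big(\frac sB\Big)\sin\Big(2\pi\Big(\frac s{\Lambda_c}-\theta_a\Big)\Big).$$

We have $\psi\le f$, $|\psi'|=O(f)$ and $\Lambda_c/B\to0$. Hence $0\le F_a'\le2$ for large $v$.

The *counting function* of a multiset gives the number of its points at or below $s$. By rounding, we compute multisets $\mathcal P$ and $\mathcal P_a$, each of $B\int f$ integers in $[-B,B]$, whose counting functions are within $O(1)$ of $F$ and $F_a$.

We use a single block. Its functions consist of:

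- the layers $\mathcal P_a+s_a(u)$ for all $a$;
- the layers $\mathcal P+s_a(gu)$ for all $a$ and all $g\in\mathcal G\setminus\{I\}$;
- a background of one constant at each integer in $[-3B,3B]$.

Its samples are the same background and the layers $\mathcal P+s_a(gu_0)$ for all $a$ and all $g\in\mathcal G$, where $u_0=(0,\dots,0,R)$.

To make the data rational, round the sample shifts to integers. For $g\ne I$, round the coefficients of $s_a(g\,\cdot)$ to multiples of $1/((k+1)R)$. On $\|u\|_2=R$, each shift changes by at most one.

*Step 4: satisfiable formulas.* Let $t\in\{0,\dots,T\}^k$ pass all tests, and choose $z$ with $\|u\|_2=R$. Up to an error $\lesssim1$, the counting function of the values outside the background is

$$\sum_{a,g}F(s-s_a(gu))+\sum_c\frac{\Lambda_c}{4\pi}\sum_{a\in A_c}\psi\Big(\frac{s-s_a(u)}B\Big)\sin\Big(2\pi\Big(\frac s{\Lambda_c}-\langle\lambda_a,t\rangle-\theta_a\Big)\Big).$$

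For the samples, it is the first sum at $u_0$, with the same accuracy.

Expand $F$ and $\psi$ to order $m$ in the shifts. By (7), the Taylor terms of the first sum agree at $u$ and $u_0$. Its remainder is $\lesssim S^{m+1}B^{-m}\le1$. By (5), the Taylor terms of the second sum vanish. Its remainder is $\lesssim\Lambda(S/B)^{m+1}\le1$.

The full counting functions $C_1,C_2$ of the values and the samples thus differ by at most a computable integer $M\lesssim1$. They agree outside $[-2B,2B]$. Starting inside this interval, a step of length $M$ gains $M$ background points. Therefore $C_1(s)\le C_2(s+M)$ and $C_2(s)\le C_1(s+M)$ for every $s$. The sorted matching gives $d_\infty(u)\le M$.

*Step 5: unsatisfiable formulas.* Let $u$ be arbitrary, and choose $c$ by (6). We compare Fourier coefficients at frequency $1/\Lambda_c$. Integration by parts gives

$$\sum_{p\in\mathcal P_a}\mathrm e(p/\Lambda_c)=\int\mathrm e(s/\Lambda_c)F_a'(s)\,ds+O(B/\Lambda).$$

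For $a\in A_{c'}$, the derivative $F_a'(s)$ is the sum of $f(s/B)$, the ripple $\frac12\psi(s/B)\cos(2\pi(s/\Lambda_{c'}-\theta_a))$, and a term of $L^1$ norm $O(\Lambda_{c'})$.

At a frequency $\omega\ne0$, the Fourier transforms of $f(s/B)$ and $\psi(s/B)$ are $O(1/|\omega|)$, since both functions have bounded variation. The nonzero frequencies among $1/\Lambda_c$ and $1/\Lambda_c\pm1/\Lambda_{c'}$ have magnitude $\gtrsim1/\Lambda$. With $\kappa=\frac14\int\psi$, we get

$$\Big|\sum_{p\in\mathcal P_a}\mathrm e(p/\Lambda_c)-\kappa B\,\mathrm e(\theta_a)\mathbf 1\{a\in A_c\}\Big|\lesssim B/\Lambda+\Lambda .$$

The same bound holds for $\mathcal P$, without the main term.

Shifting a layer multiplies its coefficient by a number of modulus one. For the layer $\mathcal P_a$ with $a\in A_c$, that number is exactly $\mathrm e(\langle\lambda_a,t\rangle)$. The backgrounds cancel. The coefficients of the values and the samples therefore differ by $\kappa BG_c(t)$, up to an error $\lesssim B/\Lambda+\Lambda$.

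Both $\Lambda$ and $B/\Lambda$ grow exponentially in $v$. By (6), the difference has modulus $\gtrsim B$. Since $s\mapsto\mathrm e(s/\Lambda_c)$ is $(2\pi/\Lambda)$-Lipschitz, we conclude that $d_1(u)\gtrsim\Lambda B$.

*Step 6: parameters.* Put $\varepsilon=M+2$. Apply Lemma 2 to the $k+1$ variables $u$, with $R$ in place of $T$, with $\eta=1$ and with $E=\lceil N^{1+\gamma}\varepsilon\rceil$. The dimension is $k+2=K$, and

$$B\le N\lesssim B=T^{(1+\nu)(1+1/m)+o(1)}.$$

A satisfiable formula gives a point with $D_\infty\le\varepsilon-1$. For an unsatisfiable formula, $D_1(x)\le E$ would imply $\Lambda B\lesssim E+1\lesssim B^{1+\gamma}$. This contradicts the first inequality in (4).

The data and their common denominator are $N^{O(1)}$, and the construction takes time $N^{1+o(1)}$. By the second inequality in (4), an $O(N^\alpha)$ algorithm would decide $w$-SAT in time $O(2^{(1-\zeta)v})$, with $\zeta>0$ independent of $w$. This contradicts SETH. □

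The hardness does not depend on exact degeneracies. Each reduction leaves a margin $N^{-O(1)}$ and produces an integer matrix of full column rank with entries $N^{O(1)}$. Its least singular value is thus at least $N^{-O(1)}$, and every point with misfit below the thresholds has norm $N^{O(1)}$. The answers are therefore unchanged if each entry of $\Phi$ is perturbed arbitrarily by at most $N^{-C}$, for a large enough constant $C$.

## 6. CONCLUSION

Under SETH, exact reconstruction from noisy unlabeled samples has worst-case time exponent $2K-2$ in every fixed dimension $K\ge2$, both for bounded noise and for least squares. Unconditionally, the same exponent gives the largest number of components of the consistent set. With a constant slack in the noise bound, the exponent is at most $K$ and, for $K\ge4$ under SETH, at least $K-2$. We have not closed this last gap. The lower bounds concern algorithms that work for all sampling matrices, so they leave room for faster reconstruction when the matrix is random or designed for the purpose.
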